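# On the Fine-Tuning of Worst-Case Atomic Congestion Games with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an atomic congestion game that attains the worst-case price of anarchy, every agent is indifferent between their equilibrium action and their optimal action. This suggests that the costs in such games must be finely tuned. We ask how finely, for unweighted games with polynomial costs of degree at most $d$ and any number of agents. The *tolerance* of a class of games is the supremum of the factors $\gamma$ for which games in the class stay arbitrarily close to the worst-case bound under *every* rescaling of their individual cost coefficients by factors in $[1,\gamma]$. For untolled games, we show that the tolerance exceeds one in every degree $d\ge1$. We determine it exactly for symmetric games, obtaining $6/5$ for affine costs. Without symmetry, it lies between $3/2$ and $9/4$ for affine costs and is at least $(1-o(1))d/\ln d$ in degree $d$. Large rescalings behave differently. For untolled monomial costs of a common degree, and for polynomial costs with marginal-cost tolls, every $n$-agent game has a rescaling by factors polynomial in $n$ that makes all pure equilibria optimal.

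## I. Introduction

When self-interested agents share congestible resources, their equilibria can cost much more than a coordinated allocation. The *price of anarchy* (PoA) measures this loss [2]. For atomic congestion games it equals $5/2$ with affine costs [3], [4], and it is known exactly in every polynomial degree [5], [6]. Restricting to symmetric games does not lower it [7]. Exact values are also available when resources carry local tolls [8].

A recent line of work asks how seriously these worst cases should be taken. Seaton and Brown [9] bound the PoA by a decreasing function of the *stability margin*, which measures how strongly agents prefer their equilibrium actions to their optimal ones. Hill, Collins, and Brown [1] extend this tradeoff to games with tolls. They also prove that in a game attaining the worst-case bound, each agent is exactly indifferent between the two actions. They read this as evidence that such games need fine-tuning and are therefore unlikely to occur.

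However, indifference is a property of one equilibrium, and a change in costs that destroys it may create another. This leads to our question: *how precisely must the cost coefficients be set for a game to be nearly worst-case?* The obvious way to gain robustness is to give every agent a strict preference. That creates a positive stability margin, and so lowers the PoA [9]. One might therefore expect the permissible error to vanish as a game approaches the bound.

The closest earlier work on perturbations concerns nonatomic games. It treats generic or extreme demand levels [10], [11], or gives local continuity estimates whose constants depend on the game [12]. To our knowledge, no earlier result gives a perturbation radius that stays positive as the worst-case atomic PoA is approached. For polynomial costs with nonnegative coefficients, we prove the following.

1. First, Theorem 3.1 finds the exact permissible error for untolled symmetric games of every degree $d\ge1$. It is always positive.
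2. Then, Theorem 3.5 bounds it above and below for untolled games without symmetry, and gives a construction that applies under any linear local toll. For example, for every $\varepsilon>0$, some affine game keeps a PoA above $5/2-\varepsilon$ however each coefficient is changed by up to $\pm19\%$.
3. Finally, Proposition 3.6 shows that large rescalings bring the PoA close to one, at a rate independent of the size of the game. It covers marginal-cost tolls and untolled monomials of a common degree.

Our games are large, and they approach the worst-case bound without being required to attain it. They are consistent with the indifference theorem of [1]: the equilibrium is finely tuned, but it is retuned for each choice of costs.

## II. Model

A game $G$ has agents $[n]=\{1,\dots,n\}$, a finite resource set $E$, and action sets $\mathcal A_i\subseteq 2^E$. It is *symmetric* if all action sets coincide. In an allocation $a=(a_1,\dots,a_n)$, the load $|a|_e$ counts the agents using $e$. Fix an integer $d\ge1$. Resource costs and system cost are
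$$\ell_e(x)=\sum_{j=0}^d\alpha_{e,j}x^j,\qquad L(a)=\sum_e|a|_e\,\ell_e(|a|_e),$$
where $\alpha_{e,j}\ge0$. We assume $L>0$. Let $\mathcal G_d$ be the class of these games, over all $n$, and let $\mathcal G_d^{\rm sym}$ be its symmetric subclass.

A resource can be split into $d+1$ resources that are always used together. We therefore assume $\ell_e(x)=\alpha_ex^{j(e)}$, and write $j$ for $j(e)$ in sums over resources.

### A. Tolling Mechanisms

A linear local mechanism $T$ specifies functions $\tau_j\ge0$ and charges $\alpha_e\tau_j(|a|_e)$ on resource $e$. Put $f_j(x)=x^j+\tau_j(x)$ for $x\ge1$, and $f_j(0)=0$. Agent $i$ experiences the cost
$$J_i(a)=\sum_{e\in a_i}\alpha_ef_j(|a|_e).$$
We write $T=0$ for no tolls. Marginal-cost tolls $T^{\rm mc}$ give $f_j(x)=x^{j+1}-(x-1)^{j+1}$.

### B. Nash Equilibrium

An allocation $a$ is a pure Nash equilibrium, or simply an *equilibrium*, if $J_i(a)\le J_i(b,a_{-i})$ for all $i$ and all $b\in\mathcal A_i$. One always exists [13]. We let $\mathrm{PoA}(G,T)$ be the largest equilibrium system cost divided by $\min_aL(a)$.

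### C. Performance Metrics and Research Goal

A *$\gamma$-perturbation* is a vector $w\in[1,\gamma]^E$. It produces the game $G^w$ with coefficients $w_e\alpha_e$, system cost $L^w$, and agent costs $J_i^w$. Up to a common scale, this allows relative errors of $\pm(\gamma-1)/(\gamma+1)$.

**Definition 1.** The *persistent PoA* and the *tolerance* of a class $\mathcal G$ are
$$\mathrm{PoA}_\gamma(\mathcal G,T)=\sup_{G\in\mathcal G}\ \inf_{w\in[1,\gamma]^E}\mathrm{PoA}(G^w,T),$$
$$\Gamma(\mathcal G,T)=\sup\{\gamma\ge1:\mathrm{PoA}_\gamma(\mathcal G,T)=\mathrm{PoA}_1(\mathcal G,T)\}.$$

The persistent PoA is nonincreasing in $\gamma$, and $\mathrm{PoA}_1$ is the usual worst-case bound. The perturbation is chosen after the game. Hence lower bounds on $\mathrm{PoA}_\gamma$ also hold under any random noise supported in $[1,\gamma]^E$, however correlated.

**Problem 2.1.** Decide whether $\Gamma=1$, meaning that worst-case inefficiency needs arbitrarily fine tuning. If not, determine $\Gamma$.

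The answer involves three constants. Let $\Phi_d$ be the positive root of $(x+1)^d=x^{d+1}$. It exceeds $1$, is not an integer, and satisfies $\Phi_d\sim d/\ln d$. Put $k=\lfloor\Phi_d\rfloor$. Since $k^{d+1}<(k+1)^d$ and $(k+1)^{d+1}>(k+2)^d$, there are unique $q\in(0,1)$ and $\rho$ with
$$\rho=(1-q)k^{d+1}+q(k+1)^{d+1}=(1-q)(k+1)^d+q(k+2)^d. \tag{1}$$
The untolled worst-case PoA of both $\mathcal G_d$ and $\mathcal G_d^{\rm sym}$ is $\rho$ [5], [7]. For $d=1$, we have $(k,q,\rho)=(1,\frac12,\frac52)$.

## III. Main Results

We solve Problem 2.1 for untolled symmetric games, apply the same tools to general games, and then study large perturbations.

### A. The Exact Tolerance of Symmetric Games

**Theorem 3.1.** *For every integer $d\ge1$,*
$$\Gamma(\mathcal G_d^{\rm sym},0)=\min\left\{\frac{\rho}{(k+1)^d},\ \frac{(k+2)^d}{\rho}\right\}>1. \tag{2}$$
*In particular, untolled symmetric affine games have tolerance $6/5$.*

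The formula has a simple interpretation. In a nearly worst-case game, almost all cost lies on resources with optimal load $1$ and equilibrium load $k$ or $k+1$. Symmetry forces all optimal actions to be about equally costly to join. After a perturbation, the agents can restore this balance by putting load $k+1$ on more of the cheap resources and fewer of the expensive ones. The joining cost per unit coefficient starts at $\rho$ and can move between $(k+1)^d$ and $(k+2)^d$. The tolerance is reached when this range runs out.

The proof uses three lemmas. The first builds games that contain a suitable equilibrium for each perturbation. The other two show that no other construction does better.

A *plan* $P$ specifies, for each $l\in[n]$, the distribution of a random set $\xi_l\subseteq[n]$. Fix a finite set $\mathcal P$ of plans and an integer $C$. Take a finite probability space $\Omega$ carrying mutually independent sets $\xi_l^{P,c}$ with these distributions, for $P\in\mathcal P$, $c\in[C]$ and $l\in[n]$. The resources are the pairs $(l,\omega)\in[n]\times\Omega$, with cost $\Pr(\omega)x^d$. The actions will be the sets
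$$B_l=\{l\}\times\Omega,\qquad a_i^{P,c}=\{(l,\omega):i\in\xi_l^{P,c}(\omega)\}.$$
This product structure is related to Feige's partition systems [14], which were used for congestion games in [15].

We call $B_l$ a *block*. For a perturbation $w$, let $W_l=\mathbb E\,w_{(l,\omega)}\in[1,\gamma]$ be its mean on $B_l$. The allocation $(B_1,\dots,B_n)$ has system cost $\sum_lW_l$.

**Lemma 3.2.** *Fix $T,n,\gamma,\mathcal P$ and $\varepsilon>0$, and put $f=f_d$. If $C$ is large enough, then for every $\gamma$-perturbation $w$ and every $P\in\mathcal P$ there is a $c$ such that $a=(a_i^{P,c})_i$ satisfies the following, each up to an additive error $\varepsilon$:*
$$L^w(a)=\sum_lW_l\,\mathbb E|\xi_l|^{d+1},\qquad J_i^w(a)=\sum_lW_l\,\mathbb E\big[\mathbf 1_{\{i\in\xi_l\}}f(|\xi_l|)\big], \tag{3}$$
$$J_i^w(B_l,a_{-i})\ge W_l\,p_{il}, \tag{4}$$
$$J_i^w(a_{i'}^{P',c'},a_{-i})\ge\sum_l\Pr\big(i'\in\xi_l^{P',c'}\big)\,p_{il}\qquad\text{for }(P',c')\ne(P,c). \tag{5}$$
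*Here $\xi_l$ follows $P$, and $p_{il}=\mathbb E[\mathbf 1_{\{i\notin\xi_l\}}f(|\xi_l|+1)]$.*

*Proof.* Fix $l$ and $S\subseteq[n]$. The variables $X_c=\mathbf 1\{\xi_l^{P,c}=S\}-\Pr(\xi_l=S)$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_c(\mathbb E[w_{(l,\omega)}X_c])^2\le\gamma^2$.

Sum over the $n2^n$ pairs $(l,S)$. For some $c$, all the corresponding expectations have absolute value at most $\gamma\sqrt{n2^n/C}$. Thus $w_{(l,\omega)}$ may be replaced by $W_l$, with vanishing error, when it multiplies a fixed function of $\xi_l^{P,c}$. This proves (3). It also proves (4), on counting only resources outside $a_i$.

For (5), again count only resources outside $a_i$. Then use $w\ge1$ and the independence of $\xi_l^{P',c'}$ and $\xi_l^{P,c}$. ∎

Next we need a strict form of the smoothness inequality of [5]. Put
$$\mu=\frac{(k+2)^d-(k+1)^d}{(k+1)^{d+1}-k^{d+1}}\in(0,1),\qquad\lambda=(1-\mu)\rho.$$
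Call a triple $(j,Y,Z)$ *critical* if $j=d$, $Y\in\{k,k+1\}$ and $Z=1$.

**Lemma 3.3.** *We have $\lambda>1$. There is a $\kappa=\kappa(d)>0$ such that every noncritical triple of nonnegative integers with $j\le d$ satisfies*
$$\lambda Z^{j+1}+\mu Y^{j+1}-Z(Y+1)^j\ge\kappa\,(Y^{j+1}+Z^{j+1}). \tag{6}$$
*For critical triples, the left side is zero.*

*Proof.* For $\theta>0$, let $\chi_\theta(t)=(t+\theta)^d-\mu t^{d+1}$ on $t\ge0$. The ratio $(t+\theta)^{d-1}/t^d$ decreases strictly from $\infty$ to $0$. Hence $\chi_\theta$ increases strictly and then decreases strictly to $-\infty$.

The choice of $\mu$ gives $\chi_1(k)=\chi_1(k+1)$, and by (1) this common value is $\lambda$. This proves the critical case. It also shows that $\chi_1<\lambda$ outside $[k,k+1]$, so $\lambda>\chi_1(0)=1$.

The case $Z=0$ of (6) is immediate. For $Z\ge1$, put $t=Y/Z$ and $s=(Y+1)/Z$. For large $t$ we have $s^j\le\mu t^{j+1}/2$. It therefore suffices to show that the supremum of $s^j-\mu t^{j+1}$ over noncritical triples is less than $\lambda$.

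*Case $j=d$, $Z=1$.* This follows from the shape of $\chi_1$.

*Case $j=d$, $Z\ge2$.* The quantity is at most $\chi_{1/2}(t)$. For $t\le k$ we have $\chi_{1/2}(t)<\chi_1(t)\le\lambda$. For $k<t\le k+\frac12$ we have $\chi_{1/2}(t)<\chi_1(k)=\lambda$. It remains to check that $\chi_{1/2}'(k+\frac12)\le0$. Writing the numerator and denominator of $\mu$ as integrals, this becomes
$$\int_0^1\Big(\frac{k+u}{k+1/2}\Big)^d\,du\le\int_0^1\Big(1+\frac v{k+1}\Big)^{d-1}dv.$$
Substitute $v=(ku+u^2/2)/(k+\frac12)$ on the left. The inequality then follows from $\frac{k+u}{k+1/2}\le1+\frac v{k+1}$, which is equivalent to $u-u^2/2\le(k+1)/2$.

*Case $j<d$.* We now know that $s^d\le\lambda+\mu t^{d+1}$. If $s^d\le\sqrt\lambda$, then $s^j\le\sqrt\lambda$. Otherwise, divide by $s^{d-j}$ and use $t\le s$ to get $s^j-\mu t^{j+1}\le\lambda^{1-1/(2d)}$. ∎

The main difficulty in bounding the tolerance from above is that a perturbation can change the optimum. The third lemma shows that this is negligible when all perturbations are nearly worst-case.

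Fix $\gamma$. Call a sequence of untolled games in $\mathcal G_d$ *extremal* if $\inf_w\mathrm{PoA}(G^w,0)\to\rho$ along it. Scale each game to have optimal cost $1$, and fix an optimal allocation $a^*$ of the unperturbed game. Let $a^w$ be a worst equilibrium of $G^w$.

Call $e$ *critical for $(w,s)$* if $(j(e),|a^w|_e,|s|_e)$ is critical. For an allocation $s$, define
$$N^w(s)=\sum_{e\text{ not critical}}w_e\alpha_e\big(|a^w|_e^{j+1}+|s|_e^{j+1}\big),\qquad H_l^w(s)=\sum_{e\in s_l}w_e\alpha_e(|a^w|_e+1)^j.$$
Whenever $s_l\in\mathcal A_i$, the equilibrium condition for the deviation to $s_l$ gives
$$H_l^w(s)-J_i^w(a^w)\ \ge\sum_{e\in s_l\cap a_i^w,\ j(e)=d}w_e\alpha_e\ \ge0. \tag{7}$$
We omit $s$ when $s=a^*$. Let $O_i$ be the set of degree-$d$ resources that agent $i$ uses alone in $a^*$. For $I\subseteq[n]$, put $V^w(I)=\sum_{i\in I}\sum_{e\in O_i}w_e\alpha_e$.

**Lemma 3.4.** *Along an extremal sequence, uniformly in $w$ and $I$:*

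- *(a) $N^w=o(1)$ and $\sum_i\big(H_i^w-J_i^w(a^w)\big)=o(1)$.*
- *(b) $V^{\mathbf 1}([n])=1-o(1)$ and $L^w(a^w)=\rho V^w([n])+o(1)$.*
- *(c) $(k+1)^dV^w(I)-o(1)\le\sum_{i\in I}H_i^w\le(k+2)^dV^w(I)+o(1)$.*

*Proof.* Choose $\delta=o(1)$, with $\delta\ge0$, such that $L^w(a^w)\ge\rho\min L^w-\delta$ for all $w$. Put $D^w(s)=L^w(s)-\min L^w$. Summing Lemma 3.3 over resources gives
$$\sum_iH_i^w(s)+\kappa N^w(s)\le\lambda L^w(s)+\mu L^w(a^w).$$
Subtracting $L^w(a^w)$ and using $\lambda=(1-\mu)\rho$, we obtain
$$\sum_i\big(H_i^w(s)-J_i^w(a^w)\big)+\kappa N^w(s)\le\lambda D^w(s)+\delta. \tag{8}$$
Every term on the left is nonnegative, by (7).

Any two allocations $s,s'$ satisfy
$$\sum_ew_e\alpha_e\big||s|_e^{j+1}-|s'|_e^{j+1}\big|\le N^w(s)+N^w(s'). \tag{9}$$
Indeed, a resource that is critical for both contributes zero, and the bound is clear for one that is critical for neither. If it is critical for $s'$ only, use $|s'|_e=1\le|a^w|_e$. The remaining case is symmetric.

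Now let $w\le w'\le(1+\kappa/\lambda)w$ be two $\gamma$-perturbations, and let $s'$ minimize $L^{w'}$. By (9) and then (8),
$$\begin{aligned}D^{w'}(a^*)&\le L^w(a^*)-L^w(s')+\tfrac\kappa\lambda\big(N^w(a^*)+N^w(s')\big)\\&\le\big(D^w(a^*)-D^w(s')\big)+\big(D^w(a^*)+D^w(s')\big)+2\delta\\&=2D^w(a^*)+2\delta.\end{aligned}$$
Every $\gamma$-perturbation is reached from $\mathbf 1$ in a number of such steps that depends only on $\gamma$ and $d$. Since $D^{\mathbf 1}(a^*)=0$, we get $D^w(a^*)=o(1)$ uniformly in $w$. Now (8) gives (a).

Resources outside $\bigcup_iO_i$ are noncritical, so $L^w(a^*)=V^w([n])+o(1)$. Also $L^w(a^w)=\rho\min L^w+o(1)=\rho L^w(a^*)+o(1)$. This proves (b).

By (6) and (a), noncritical resources contribute $o(1)$ to both $\sum_iH_i^w$ and $V^w([n])$. Critical resources have equilibrium load $k$ or $k+1$, which proves (c). ∎

*Proof of Theorem 3.1.* Let $\gamma^*$ be the minimum in (2). It exceeds one by (1). We prove the two inequalities in turn.

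*Step 1: $\Gamma\ge\gamma^*$.* First, $\gamma^*<k+q$. For $d=1$ this reads $6/5<3/2$. For $d\ge2$ we have $k\ge2$ and $(\gamma^*)^2\le(k+2)^d/(k+1)^d<k+1<k^2$.

Fix $1\le\gamma<\gamma^*$. For $q'<q$, put
$$\sigma=(1-q')k^{d+1}+q'(k+1)^{d+1},\qquad\sigma'=(1-q')(k+1)^d+q'(k+2)^d.$$
Then $\sigma<\sigma'$, and both tend to $\rho$ as $q'\uparrow q$. Take $q'$ so close to $q$ that
$$k+q'\ge\gamma\qquad\text{and}\qquad[\sigma'/\gamma,\ \sigma'\gamma]\subseteq[(k+1)^d,(k+2)^d].$$
Choose $n\ge2k+2$ such that $\sigma'':=(1-\frac{k+1}n)\sigma'>\sigma$.

For $W\in[1,\gamma]^n$ with average $\bar W$, define a plan $P(W)$ as follows. The set $\xi_l$ has size $k+1$ with probability $q_l$ and size $k$ otherwise, and it is uniform given its size. The number $q_l\in[0,1]$ is determined by
$$W_l\,\mathbb E(|\xi_l|+1)^d=\sigma'\bar W. \tag{10}$$
Summing (10) gives $\sum_lW_lq_l=q'\sum_lW_l$. Moreover $\frac1n\sum_l\bar W/W_l\ge1$, so $\frac1n\sum_lq_l\ge q'$. Every such plan therefore satisfies
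$$\sum_l\Pr(i\in\xi_l)\ge k+q'\ge\gamma\qquad\text{for all }i. \tag{11}$$

Let $\mathcal P$ consist of the plans $P(W)$ for $W$ in a finite net of $[1,\gamma]^n$. Give every agent all the actions $B_l$ and $a_i^{P,c}$, so that the game is symmetric. Given $w$, apply Lemma 3.2 to $P(W)$, where $W$ is the net point nearest to the block means. By refining the net and then increasing $C$, we make all errors below arbitrarily small, uniformly in $w$.

By (3), $L^w(a)=\sigma n\bar W$ and every agent pays $\sigma\bar W$. By (10), $p_{il}\ge\sigma''\bar W/W_l$. There are three kinds of deviation for agent $i$.

- A block costs at least $\sigma''\bar W$, by (4).
- An action with a different label $(P',c')$ costs at least $\gamma\cdot\sigma''\bar W/\gamma=\sigma''\bar W$, by (5) and (11).
- The current action of an agent $i'\ne i$ costs at least $J_{i'}^w(a)+\sum_l\Pr(i'\in\xi_l,\ i\notin\xi_l)\ge\sigma\bar W+\frac12$.

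Each exceeds $\sigma\bar W$ by a margin that does not depend on the net or on $C$. Thus $a$ is an equilibrium. Comparing it with $(B_1,\dots,B_n)$ gives $\mathrm{PoA}_\gamma(\mathcal G_d^{\rm sym},0)\ge\sigma$. Now let $q'\uparrow q$.

*Step 2: $\Gamma\le\gamma^*$.* Suppose that $\mathrm{PoA}_\gamma(\mathcal G_d^{\rm sym},0)=\rho$, and take an extremal sequence of symmetric games. Inequality (7) now holds for all pairs $(i,l)$. Summing it over these pairs, and counting only critical resources, gives
$$n\sum_i\big(H_i^w-J_i^w(a^w)\big)\ge1-o(1).$$
By Lemma 3.4(a), $n\to\infty$.

Averaging (7) over $i$ gives $H_l^w\ge L^w(a^w)/n$ for every $l$. By Lemma 3.4(a), the total slack in these $n$ inequalities is $o(1)$. Parts (b) and (c) then give, for all $w$ and $I$,
$$(k+1)^dV^w(I)-o(1)\le\frac{|I|}n\,\rho V^w([n])\le(k+2)^dV^w(I)+o(1). \tag{12}$$

Fix $\eta\in(0,1)$. Let $I$ contain the $\lceil\eta n\rceil$ agents with the largest $V^{\mathbf 1}(\{i\})$, so that $v:=V^{\mathbf 1}(I)\ge\eta-o(1)$. Set $w=\gamma$ on $\bigcup_{i\in I}O_i$ and $w=1$ elsewhere. The left half of (12) gives $(k+1)^d\gamma v\le\eta\rho(1+\gamma v)+o(1)$. Dividing by $v$ and passing to the limit,
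$$(k+1)^d\gamma\le\rho(1+\gamma\eta).$$

Next, let $I$ contain the $\lceil\eta n\rceil$ agents with the smallest values, so that $V^{\mathbf 1}(I)\le\eta+o(1)$. Set $w=1$ on $\bigcup_{i\in I}O_i$ and $w=\gamma$ elsewhere. The right half of (12) gives
$$\rho\gamma(1-\eta)\le(k+2)^d.$$
Letting $\eta\to0$ in both bounds yields $\gamma\le\gamma^*$. ∎

### B. Without Symmetry, the Tolerance Grows with the Degree

Symmetry limits the tolerance because every agent can take any optimal action that becomes cheap. Without it, agents can sort themselves into groups whose optimal actions were perturbed by similar amounts.

**Theorem 3.5.** *Let $d\ge1$ be an integer.*

*(i) Let $T$ be a linear local mechanism. Let $Y$ be a bounded random nonnegative integer with $\mathbb E[Yf_d(Y)]\le\mathbb Ef_d(Y+1)$. Then*
$$\mathrm{PoA}_\gamma(\mathcal G_d,T)\ge\mathbb EY^{d+1}\qquad\text{whenever }1\le\gamma<\mathbb EY.$$

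*(ii) Without tolls,*
$$k+q\ \le\ \Gamma(\mathcal G_d,0)\ \le\ (k+q)\Big(\frac{k+2}{k+1}\Big)^d. \tag{13}$$

Since $(\frac{k+2}{k+1})^d<k+1$, the tolerance lies between $(1-o(1))d/\ln d$ and $(1+o(1))(d/\ln d)^2$. Hence, in large enough degree, uncertainty by any fixed factor does nothing to improve the worst-case bound.

*Proof. Step 1: Part (i).* Put $f=f_d$, $\sigma=\mathbb E[Yf(Y)]$ and $\sigma'=\mathbb Ef(Y+1)$. By replacing $Y$ with $0$ with arbitrarily small probability, we may assume $0<\sigma<\sigma'$ while keeping $\mathbb EY>\gamma$. Choose, in this order:

- a number $\eta>0$ with $(1+2\eta)\sigma<(1-\eta)\sigma'$;
- an integer $K\ge\max Y$ with $f(K+1)\ge\gamma\sigma'$;
- an integer $r\ge K/\eta$.

Include one plan for each way of partitioning $[n]$ into *teams* of size at least $r$ and *marking* a subset of $[n]$. In this plan, $\xi_l$ is a subset of the team of $l$, uniform given its size. The size is $K$ if $l$ is marked, and is distributed as $Y$ otherwise. Agent $i$ receives only the actions $B_i$ and $a_i^{P,c}$. Every plan satisfies
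$$\sum_l\Pr(i\in\xi_l)\ge\mathbb EY>\gamma,\qquad p_{il}\ge(1-\eta)\sigma'.$$
If $l$ is marked, then moreover $p_{il}\ge(1-\eta)\gamma\sigma'$.

Given $w$, group the indices $l$ by the value of $\lfloor\log_{1+\eta}W_l\rfloor$. There are at most $Q=1+\lfloor\log_{1+\eta}\gamma\rfloor$ groups. Take $n\ge Qr$. Mark the members of every group of size less than $r$, and merge them into a largest group. The resulting groups are the teams. Apply Lemma 3.2 to this plan.

Put $\widehat W_i=\gamma$ if $i$ is marked, and $\widehat W_i=W_i$ otherwise. At most $Qr$ indices are marked, and they lie in a team of size at least $n/Q$. For large $n$, up to the error in (3),
$$J_i^w(a)\le(1+\eta)\widehat W_i\sigma+\gamma Kf(K)\,Q^2r/n\le(1+2\eta)\widehat W_i\sigma.$$
By (4), deviating to $B_i$ costs at least $(1-\eta)\widehat W_i\sigma'$. By (5), any other deviation costs at least $(1-\eta)\gamma\sigma'$. So $a$ is an equilibrium when $C$ is large.

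Finally, (3) gives $L^w(a)\ge\mathbb EY^{d+1}\sum_lW_l$, up to an arbitrarily small error. This proves (i). Taking $Y\in\{k,k+1\}$ with $\Pr(Y=k+1)=q$ and using (1) gives the lower bound in (13).

*Step 2: The upper bound in (13).* Suppose that $\mathrm{PoA}_\gamma(\mathcal G_d,0)=\rho$, and take an extremal sequence. Put $a=a^{\mathbf 1}$, $Y_e=|a|_e$ and $Z_e=|a^*|_e$.

Let $E_0$ contain the resources that are critical for $(\mathbf 1,a^*)$ and whose sole user in $a^*$ does not use them in $a$. By (7) and Lemma 3.4(a),
$$\sum_{e\notin E_0}\alpha_e(Y_e^{j+1}+Z_e^{j+1})=o(1). \tag{14}$$
Hence $\sum_{E_0}\alpha_e\to1$ and $\sum_{E_0}\alpha_eY_e^{d+1}\to\rho$. Since $Y_e\in\{k,k+1\}$ on $E_0$, equation (1) gives $\sum_{E_0}\alpha_eY_e\to k+q$.

Put each agent in $I$ independently with probability $\eta$. Set $w=\gamma$ on $\bigcup_{i\in I}O_i$ and $w=1$ elsewhere, and put $Y'_e=|a^w|_e$. Lemma 3.4 and the deviations from $a_i^w$ to $a_i$ give
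$$(k+1)^d\gamma V^{\mathbf 1}(I)-o(1)\le\sum_{i\in I}J_i^w(a^w)\le\sum_{i\in I}\sum_{e\in a_i}w_e\alpha_e(Y'_e+1)^j. \tag{15}$$

Consider the resources that lie outside $E_0$ or are noncritical for $(w,a^*)$. By (6), each contributes at most $\gamma\alpha_e(\lambda Y_e^{j+1}+(Y_e')^{j+1})$ to the right side. These contributions sum to $o(1)$, by (14) and $N^w=o(1)$. Here, if a resource fails only one of the two conditions, its other equilibrium load is at most $k+1=(k+1)Z_e$.

The remaining resources contribute at most
$$(k+2)^d\sum_{e\in E_0}w_e\alpha_e\,|\{i\in I:e\in a_i\}|.$$
For $e\in E_0$, the factor $w_e$ is independent of the cardinality that follows it. Taking expectations in (15) and passing to the limit gives
$$(k+1)^d\gamma\eta\le(k+2)^d(1+\gamma\eta)\,\eta\,(k+q).$$
Divide by $\eta$ and let $\eta\to0$. ∎

### C. Large Perturbations Can Remove the Inefficiency

The constructions above use only multiples of $x^d$. We now show that no untolled game of this kind stays inefficient under all large perturbations. The same holds under marginal-cost tolls, whose ordinary PoA can be worse than that of no tolls [8].

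**Proposition 3.6.** *For each $d$ there is a constant $\beta\ge1$ with the following property. Let $G\in\mathcal G_d$ have $n$ agents. Suppose that either $T=T^{\rm mc}$, or $T=0$ and all resource costs are multiples of $x^d$. Then for every integer $M\ge1$ there is an $M^\beta$-perturbation $w$ with*
$$\mathrm{PoA}(G^w,T)\le1+\beta/M.$$
*If $M>n$, this perturbation gives $\mathrm{PoA}(G^w,T)=1$.*

In both settings, the persistent PoA is therefore $1+O(\gamma^{-1/\beta})$. The proof chooses a target allocation by minimizing an auxiliary objective, then raises the costs of the resources that the target uses lightly. This resembles the reweighting used in sparse optimization [16].

*Proof.* Put $m_j(x)=x^{j+1}-(x-1)^{j+1}$ for $x\ge1$, and $m_j(0)=0$. In the untolled case, multiply all agent costs by $d+1$, which preserves the equilibria. In both cases we then have $m_j(x)\le f_j(x)\le m_j(x+1)$. We drop the subscript $j$.

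*Step 1: An inequality for one resource.* Take integers $0\le y\le Y$ and $0\le z\le Z$ with $y-z=Y-Z$. Put
$$\Xi=Y^{j+1}-Z^{j+1}+2\big[zf(Y+1)-yf(Y)\big]+y\,m(Z+1)-z\,m(Z).$$
We claim that $\Xi\le0$ if $Z=0$, and that $\Xi\le\beta zZ^{j-1}$ otherwise, for a suitable $\beta=\beta(d)\ge1$.

For $j=0$ we have $\Xi=0$. For $j\ge1$, write $\Xi=\Xi_0+z\Xi_1$, where
$$\Xi_0=Y^{j+1}-Z^{j+1}-(Y-Z)\big(2f(Y)-m(Z+1)\big),$$
$$\Xi_1=2\big(f(Y+1)-f(Y)\big)+m(Z+1)-m(Z).$$
If $Y>Z$, then $\Xi_0\le-(Y-Z)(m(Y)-m(Z+1))\le0$. If $Y\le Z$, then $\Xi_0\le(Z-Y)(2f(Y)-m(Y+1)-m(Z+1))\le0$. This settles the case $Z=0$.

For $Z\ge1$, we have $\Xi_1\le\beta_1\max(Y,Z)^{j-1}$ for some $\beta_1(d)$, because $m$ is a polynomial of degree $j$ on the positive integers. Take $\beta_2(d)$ large. If $Y>\beta_2Z$, then $\Xi_0\le-Y^{j+1}/4\le-z\Xi_1$. Otherwise $\Xi\le\beta_1\beta_2^{d-1}zZ^{j-1}$. This proves the claim.

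*Step 2: The perturbation.* Define
$$\psi(x)=\prod_{x<u<M}\Big(1+\frac\beta u\Big),\qquad\Psi_j(x)=\sum_{u=1}^x\psi(u-1)\,m_j(u).$$
Since $1+\beta/u\le(1+1/u)^\beta$, we have $1\le\psi\le M^\beta$. Let $s$ minimize $\sum_e\alpha_e\Psi_j(|s|_e)$. Put $Z_e=|s|_e$ and $w_e=\psi(Z_e)$.

As $\psi$ is nonincreasing, $\Psi_j(Y)-\Psi_j(Z)\le\psi(Z)(Y^{j+1}-Z^{j+1})$ for all $Y$ and $Z$. Hence $s$ also minimizes $L^w$.

*Step 3: The equilibria.* Let $a$ be an equilibrium of $G^w$, with loads $Y_e$. Let $y_e$ count the agents with $e\in a_i\setminus s_i$, and let $z_e$ count those with $e\in s_i\setminus a_i$. Summing the equilibrium conditions gives
$$\sum_ew_e\alpha_e\big[z_ef(Y_e+1)-y_ef(Y_e)\big]\ge0.$$
No allocation $(a_i,s_{-i})$ improves the auxiliary objective. Summing these conditions over $i$ and using $m(Z)\ge Z^j$ for $Z\ge1$ gives
$$\sum_ew_e\alpha_e\big[y_em(Z_e+1)-z_em(Z_e)\big]\ge\sum_{e:\,1\le Z_e<M}w_e\alpha_e\,\beta z_eZ_e^{j-1}.$$
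Combining the two inequalities with Step 1,
$$L^w(a)-L^w(s)\le\sum_{e:\,Z_e\ge M}w_e\alpha_e\,\beta z_eZ_e^{j-1}\le\frac\beta ML^w(s).$$
The middle sum is empty when $M>n$. ∎

## IV. Numerical Values

### A. Games without Tolls

Table I evaluates (1), (2) and (13), with rounding. The symmetric tolerance is not monotone in $d$, because it depends on where $\rho$ falls between $(k+1)^d$ and $(k+2)^d$.

**Table I.** Tolerance of untolled games.

| $d$ | Worst-case PoA | Symmetric (exact) | General (lower bound) | General (upper bound) |
|---|---|---|---|---|
| 1 | 2.50 | 1.200 | 1.500 | 2.250 |
| 2 | 9.58 | 1.065 | 2.083 | 3.704 |
| 3 | 41.54 | 1.538 | 2.393 | 5.672 |
| 4 | 267.64 | 1.045 | 3.032 | 7.401 |
| 5 | 1513.57 | 1.478 | 3.233 | 9.866 |

For the cubic class plotted in [1], some game keeps a PoA above $41.5$ whichever subset of its coefficients is doubled.

### B. Marginal-Cost Tolls

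For affine costs, marginal-cost tolls have worst-case PoA $3$ [8, Table 1], and $f_1(x)=2x-1$. Let $Y$ equal $2$ with probability $2/3$ and $1$ otherwise. Then $\mathbb E[Yf_1(Y)]=\mathbb Ef_1(Y+1)=13/3$ and $\mathbb EY^2=3$. By Theorem 3.5(i), the persistent PoA equals $3$ for all $1\le\gamma<5/3$. By Proposition 3.6, it tends to $1$ as $\gamma\to\infty$.

## V. Conclusion

In untolled polynomial congestion games, the fragility of a worst-case equilibrium does not make nearly worst-case games fragile. Such games can fill a box of coefficients whose relative width stays fixed as the bound is approached. We found the limiting width exactly for symmetric games and bounded it for general games. The gap in (13) remains open. Our constructions also use many resources and actions, so it would be useful to know the tolerance of network games and of games with few actions per agent.
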